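# RESCUE AT SCALE: VECTOR BALANCING AND THE PRICE OF EXCLUSION IN LORA MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of LoRA adapters that violates a task cap can become feasible when more adapters are added. We ask how much this rescue is worth outside hand-built examples. We consider banks in which a task passes whenever a sum of interference vectors is small, as in Lipschitz networks, and each merged model must serve the tasks of its members. Every such bank splits into $O(1+\mu/\varepsilon+\sigma^2/\varepsilon^2)$ feasible plain sums, whatever the number $n$ of adapters. Here $\varepsilon$ is the tolerance, $\mu$ the net interference, and $\sigma$ the root-sum-square interference. For rules that permanently exclude infeasible subsets, the guarantee is $O(1+\sigma\sqrt n/\varepsilon)$, and the factor $\sqrt n$ is necessary. The proof extends the recent solution of the Komlós problem from coordinates to arbitrary norms, with an allowance for each norm's Gaussian median. For rank-one adapters trained by gradient flow on orthogonal linear tasks, exclusion keeps $\Theta(\sqrt n)$ adapters where $\Theta(n)$ are feasible. At caps that a constant fraction of pairs violate, it keeps $O(\log n)$ where $\Theta(n^{2/3})$ are feasible. The general bounds are existence results with large absolute constants.

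## 1 INTRODUCTION

A LoRA adapter stores a task as a low-rank weight update (Hu et al., 2022), and task arithmetic serves several tasks by adding their updates (Ilharco et al., 2023). The owner of a large bank needs to know how many adapters one model can hold and how many models the whole bank needs. We study both quantities when every served task has its own loss cap.

A conflict graph gives a familiar answer. If conflicts are permanent and pairwise, and each adapter has at most $\Delta$ of them, then $\Delta+1$ models suffice for a bank of any size. Anonymous (2027) showed that conflicts are not permanent: an added adapter can *rescue* an infeasible set. That paper builds a bank in which every sound downward-closed rule keeps two of $n$ jointly feasible adapters. Its rescuer is designed by hand and has norm of order $n$, and its theory does not cover adapters produced by training.

To see the difficulty, let each adapter move every other task's output by $\pm0.01$, and let each task tolerate $0.1$. If all subsets of a coalition must pass, a member can have at most ten partners of each sign, so the coalition has at most 21 members. Cancellation suggests room for about 100. But with random signs, about a third of 100 members fail. Removing them changes every other sum, because they were also acting as rescuers.

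Our main question is what replaces the conflict-graph guarantee once cancellation is allowed. We first prove a guarantee for all banks, then compare it with the guarantee under exclusion, and finally measure the gap in a solvable model of training.

**A coloring theorem with rescue.** The number of merged models is bounded in terms of net interference and squared interference alone (Theorem 1). Neither the number of tasks nor the network's dimensions enter separately. Under one spectral condition, a bank with effective capacity $k\le n$ has a feasible coalition of size $\Omega(k)$. The corresponding guarantee under exclusion is $\Omega(\sqrt k)$ (Theorem 2).

**Balancing in arbitrary norms.** If each variable's squared effects on a family of norms sum to at most one, a single signing keeps every norm within a constant multiple of one plus its Gaussian median (Theorem 3). The number of norms is irrelevant. The full statement contains the Komlós bound as its one-dimensional case.

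**The cost of exclusion after training.** Standard LoRA initialization creates rescue even between orthogonal tasks. In a linear layer trained by gradient flow, the gap between the two optima is quadratic at a constant cap and exponential at a cap on the scale of pair interference (Theorem 4).

## 2 RELATED WORK

**Selection and interference.** We take rescue and the comparison with downward-closed rules from Anonymous (2027). SimMerge learns to select merges from similarity features (Bolton et al., 2026). Recent analyses describe a merge through hidden-state diameter, curvature, or margins (Cao et al., 2026; Moayedikia, 2026; Xu et al., 2026). We ask which subsets must exist in every bank. Our interference vectors can be formed from the activation moments used by RegMean (Jin et al., 2023).

**Vector balancing.** The Komlós problem asks for a signed sum of Euclidean unit vectors with bounded coordinates. Banaszczyk (1998) obtained a square-root-logarithmic bound. Guo et al. (2026) obtained a constant, using a density on the cube that changes little under translation. Karingula and Lovett (2026) gave an elementary proof, and Lemma 1 below is their splitting argument. Applying the scalar theorem coordinate by coordinate to vector-valued tasks introduces their dimension. Our new step constructs a suitable density on an intersection of arbitrary norm balls. It applies the Gaussian correlation inequality (Royen, 2014) to whole diffusion paths, as is done in small-ball theory (Li, 1999).

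**Paving and induced subgraphs.** Theorems 1 and 2 resemble paving and restricted invertibility (Marcus et al., 2015; Bourgain and Tzafriri, 1987). As there, the difficulty is to remove the dependence on $n$ that random selection brings. Those theorems bound an operator norm, which controls row sums only in mean square, whereas task caps require every row. We borrow repeated halving (Nitzan et al., 2016), digit-by-digit rounding (Lovász et al., 1986), and a contraction argument in the style of Giné and Zinn (1984). The exponent $2/3$ also governs regular induced subgraphs of random graphs (Krivelevich et al., 2011), through the same first-moment balance.

## 3 CANCELLATION AND ITS GUARANTEES

Adapter $t\in[n]$ belongs to task $t$. A coalition $S$ has layer weights $W_\ell(S)=W_{0\ell}+\sum_{i\in S}D_{i\ell}$ and task risks $F_t(S)$. Given caps $\tau_t$, put

$$\mathcal F=\{S: F_t(S)\le\tau_t\ \text{for all }t\in S\},\qquad \mathcal D=\{S:\text{every subset of }S\text{ is in }\mathcal F\}.$$

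Every sound downward-closed rule accepts only members of $\mathcal D$. A coalition in $\mathcal F\setminus\mathcal D$ contains an infeasible subset that its other members rescue. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm down}$ be the largest cardinalities in $\mathcal F$ and $\mathcal D$. Let $\chi$ and $\chi_{\rm down}$ be the fewest members of these families that partition $[n]$.

**Definition 1** (Interference table). Vectors $a_{ti}$ in Euclidean spaces $H_t$, with $a_{tt}=0$, form an *interference table with tolerance* $\varepsilon>0$ if

$$t\in S\ \text{ and }\ \Big\|\sum_{i\in S}a_{ti}\Big\|\le\varepsilon\quad\Longrightarrow\quad F_t(S)\le\tau_t. \tag{1}$$

Its statistics are

$$\mu=\max_t\Big\|\sum_i a_{ti}\Big\|,\qquad \sigma^2=\max\Big\{\max_t\sum_i\|a_{ti}\|^2,\ \max_i\sum_t\|a_{ti}\|^2\Big\},$$

$$\eta^2=\max_{\|x\|_2=1}\sum_t\Big\|\sum_i x_ia_{ti}\Big\|^2.$$

Nonlinear networks have such tables. Order the adapted matrices as they are evaluated, each being applied once to a matrix of token activations. Let $X_{t\ell}$ be the input to layer $\ell$ when the model $\{t\}$ processes an example of task $t$. Assume that $C_{t\ell}=\mathbb E X_{t\ell}X_{t\ell}^\top$ is finite.

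**Proposition 1** (Lipschitz networks). *Suppose the following holds for every $S$, every $t\in S$, every layer $\ell$, and every example of task $t$. When earlier layers use the weights of $\{t\}$ and later layers use those of $S$, the loss is $L_\ell$-Lipschitz in the output of layer $\ell$, in Frobenius norm. Put $L^2=\sum_\ell L_\ell^2$. Then*

$$a_{ti}=L\,\big(D_{i\ell}C_{t\ell}^{1/2}\big)_\ell\qquad(i\ne t)$$

*is an interference table with tolerance $\varepsilon$ for the caps $\tau_t=F_t(\{t\})+\varepsilon$.*

*Proof.* Pass from the weights of $\{t\}$ to those of $S$ one layer at a time, starting with the last. When layer $\ell$ is changed, its input is still $X_{t\ell}$. Hence

$$F_t(S)-F_t(\{t\})\le\sum_\ell L_\ell\,\mathbb E\Big\|\sum_{i\in S\setminus\{t\}}D_{i\ell}X_{t\ell}\Big\|_F\le\Big\|\sum_{i\in S}a_{ti}\Big\|,$$

where the last step is Cauchy–Schwarz. □

Anonymous (2027) imposes each cap on every coalition. To allow caps of that kind, we may add a finite set $\Pi$ of *protected tasks*. They constrain all coalitions, and their rows satisfy (1) without the condition $t\in S$.

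### 3.1 Few merged models for every bank

**Theorem 1** (Coloring with rescue). *There is an absolute constant $C$ such that every bank with an interference table satisfies*

$$\boxed{\ \chi\le C\Big(1+\frac\mu\varepsilon+\frac{\sigma^2}{\varepsilon^2}\Big),\qquad \chi_{\rm down}\le C\Big(1+\frac{\sigma\sqrt n}{\varepsilon}\Big).\ } \tag{2}$$

*Both bounds hold with any number of protected tasks, provided their rows are included in $\mu$ and $\sigma$, and $\sum_{t\in\Pi}\|a_{ti}\|^2\le\varepsilon^2/C$ for every $i$.*

*Proof sketch.* Theorem 3 below splits a coalition so that every member's net interference and squared interference are both nearly halved. A task constrains only the half that contains it, so the errors shrink as the splitting continues. A bounded number of further splits separates the pairs with large interference. For $\chi_{\rm down}$, we repeat the argument with a non-Euclidean seminorm that dominates all subset sums. Appendix B gives the proof.

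The quantity $\sigma^2/\varepsilon^2$ takes the place of the conflict degree. A pair whose interference is a tenth of the tolerance counts as a hundredth of an edge. Both nonconstant terms in the bound on $\chi$ are needed (Appendix C.2). Theorem 4 shows that the factor $\sqrt n$ is needed in the bound on $\chi_{\rm down}$.

### 3.2 A consequence: the square-root law

For a single large coalition, we may discard tasks that receive unusually large interference. The spectral statistic $\eta$ then suffices. Call $k=n\varepsilon^2/\eta^2$ the *effective capacity*.

**Theorem 2** (Guaranteed coalition sizes). *There is an absolute constant $c>0$ such that every bank with an interference table and no protected tasks satisfies*

$$\boxed{\ \mathrm{OPT}\ge c\min\{n,k\},\qquad \mathrm{OPT}_{\rm down}\ge c\min\{n,\sqrt k\}.\ } \tag{3}$$

*Proof sketch.* Discarding a task also discards its adapter, which may break other tasks. Brouwer's theorem resolves this circularity with fractional coefficients. Theorem 3 rounds them to at least $n/2$ adapters on which $\mu$ and $\sigma$ are $O(\eta)$. Now apply Theorem 1. Appendix C gives the proof.

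Mutually orthogonal interference vectors attain the order of the first bound. The trained banks of Section 4 attain both orders at once, with $k$ of order $n$.

### 3.3 The mechanism: balancing in arbitrary norms

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $e_1,\dots,e_n$ be the standard basis.

**Theorem 3** (A Komlós theorem for arbitrary seminorms). *Let $N_1,\dots,N_T$ be seminorms on $\mathbb R^n$, and let $w_t>0$ satisfy*

$$\Pr\{N_t(g)\le2w_t\}\le2\Pr\{N_t(g)\le w_t\}\ \ \text{for all }t,\qquad \sum_{t}\frac{N_t(e_i)^2}{w_t^2}\le1\ \ \text{for all }i. \tag{4}$$

*Then some $\zeta\in\{-1,1\}^n$ satisfies $N_t(\zeta)\le48w_t$ for every $t$.*

The first condition holds whenever $w_t$ is at least a median of $N_t(g)$. If $N_t$ is the absolute value of a linear form, it holds for every $w_t$, and we recover the Komlós bound. Taking $w_t=2s$ and using Markov's inequality gives the form used below:

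$$\max_t\mathbb EN_t(g)\le s\ \text{ and }\ \max_i\sum_tN_t(e_i)^2\le4s^2\quad\Longrightarrow\quad\min_\zeta\max_tN_t(\zeta)\le96s. \tag{5}$$

*Proof sketch.* Run an Ornstein–Uhlenbeck process with coordinate speeds $\lambda_i$ that sum to one. It leaves the ball $\{N_t<2w_t\}$ at exponential rate at most $\sum_i\lambda_iN_t(e_i)^2/w_t^2$. By Gaussian correlation, its rate of leaving the intersection is at most the sum of these rates, which is at most one. A minimax argument over the speeds gives one density on the intersection that is nearly invariant along every coordinate. The splitting lemma turns this density into a signing. Appendix A gives the proof.

## 4 TRAINED BANKS: RESCUE AND THE COST OF EXCLUSION

Take one linear layer with base weight zero, orthonormal inputs $x_1,\dots,x_n\in\mathbb R^d$, and a unit target $y$. Task $t$ has loss $\|Wx_t-y\|^2$ and cap $\varepsilon^2$. Train each rank-one adapter $B_tA_t$ to convergence by gradient flow on both factors. Use the standard initialization $B_t=0$, with independent $A_t^\top\sim N(0,I_d/d)$. No adapter sees another task.

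**Theorem 4** (The price of exclusion after gradient training). *In this model, the following statements hold with probability tending to one as $n\to\infty$.*

*(a) If $d=n$ and $\varepsilon>0$ is fixed, then*

$$\mathrm{OPT}=\Theta(n),\quad \mathrm{OPT}_{\rm down}=\Theta(\sqrt n),\quad \chi=O(\sqrt{\log n}),\quad \chi_{\rm down}=\Theta(\sqrt n).$$

*(b) If $d\ge n$ and $\varepsilon=\theta/\sqrt d$ with $\theta>0$ fixed, then*

$$\mathrm{OPT}=\Theta(n^{2/3}),\qquad \mathrm{OPT}_{\rm down}=O(\log n).$$

*The fraction of infeasible pairs is bounded away from zero and one. All but a vanishing fraction of these pairs lie in a feasible coalition of size $\Theta(n^{2/3})$.*

*The implied constants depend only on $\varepsilon$ in (a) and on $\theta$ in (b).*

*Proof sketch.* Training changes $A_i$ only along $x_i$. The rest of its initialization survives and produces conditionally independent Gaussian interference. Membership in $\mathcal D$ bounds sums of absolute values, which limits $\mathrm{OPT}_{\rm down}$. Theorems 1 and 2 give the rest of (a). In (b), a coalition of size $m$ passes with probability $\Theta(m^{-1/2})^m$, and there are $\Theta(n/m)^m$ candidates. A second-moment calculation confirms the resulting threshold. Appendix D gives the proof.

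Part (b) concerns the situation in the audits of Anonymous (2027), where more than half of the pairs violate a cap. In our model, almost every such pair belongs to a feasible coalition exponentially larger than any that a sound downward-closed rule accepts.

## 5 LIMITATIONS AND CONCLUSION

The conflict-graph guarantee has a counterpart that allows rescue: squared interference replaces degree, net interference contributes a linear term, and the size of the bank drops out. Permanent exclusion weakens the guaranteed coalition size from $k$ to $\sqrt k$. Gradient training realizes this gap, and a much larger one at tight caps.

The proofs give no efficient selection algorithm. The constants in Theorems 1 and 2 are far too large to certify a practical bank. The table in Proposition 1 can be conservative, since its Lipschitz constants must hold across coalitions. We treat plain sums without rank truncation, and caps on non-member tasks need the extra condition in Theorem 1. Theorem 4 concerns a linear model, and we report no experiments. A polynomial-time version of Theorem 3 is the main question left open here.

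## A PROOF OF THE BALANCING THEOREM

Throughout the appendices, $\psi(r)=\min\{1,\max\{0,2-r\}\}$. For a probability density $\rho$, write

$$\delta(\rho,u)=\tfrac12\|\rho(\cdot+u)-\rho\|_1.$$

### A.1 From a nearly invariant density to a signing

This lemma is the argument of Karingula and Lovett (2026), following Guo et al. (2026). We include its proof, written for densities.

**Lemma 1** (Splitting). *Let $\rho$ be a probability density on $\mathbb R^n$ that vanishes outside a bounded set and has mean $\bar x$. If $\delta(\rho,6v_i)\le1/3$ for $i=1,\dots,m$, then there are signs with*

$$\bar x+\sum_i\zeta_iv_i\in\operatorname{conv}\{\rho>0\}.$$

*Proof.* We induct on $m$, allowing densities on $\mathbb R^n\times\{0,1\}^r$ for every $r\ge0$. The reference measure is Lebesgue measure times counting measure, and the $v_i$ are padded with zeros. For $m=0$, the mean of a finite-dimensional distribution lies in every convex set of full measure.

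For $m\ge1$, put $v=3v_m$ and append one bit:

$$\rho'(x,0)=\tfrac12\max\{\rho(x+v),\rho(x-v)\},\qquad \rho'(x,1)=\tfrac12\min\{\rho(x+v),\rho(x-v)\}.$$

This is a probability density with mean $(\bar x,b)$, where $b=\frac12(1-\delta(\rho,2v))\ge1/3$. Sorting a pair of numbers is an $\ell_1$ contraction, so $\delta(\rho',6v_i)\le\delta(\rho,6v_i)$. By induction, there are signs such that $z=\bar x+\sum_{i<m}\zeta_iv_i$ satisfies

$$(z,b)=\sum_jp_j(x_j,b_j),\qquad \rho'(x_j,b_j)>0,$$

for some finite probability vector $p$. The terms with $b_j=1$ have total weight $b$.

If $b_j=0$, choose a sign $s_j$ with $\rho(x_j+s_jv)>0$. If $b_j=1$, the whole segment from $x_j-v$ to $x_j+v$ lies in $\operatorname{conv}\{\rho>0\}$. Put $h=\sum_{j:b_j=0}p_js_j$, so that $|h|\le2/3$. Then $z+cv\in\operatorname{conv}\{\rho>0\}$ whenever $|c-h|\le1/3$. One of $c=\pm1/3$ qualifies, and it supplies $\zeta_m$. □

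### A.2 Exit rates are subadditive under intersection

Fix positive numbers $\lambda_i$ with sum one. Let $\gamma$ denote the standard Gaussian measure and its density. For a nonempty open set $U$, define

$$\mathcal E(f)=\sum_i\lambda_i\int(\partial_if)^2\,d\gamma,\qquad \Lambda(U)=\inf\Big\{\mathcal E(f):f\in C_c^\infty(U),\ \int f^2d\gamma=1\Big\}.$$

Put $K_t=\{N_t<2w_t\}$ and $K=\bigcap_tK_t$.

**Lemma 2** (The intersection has a small eigenvalue). *Under (4), $\Lambda(K)\le1$.*

*Proof.* Let $X$ be the stationary centered Gaussian process with

$$dX_i=-\lambda_iX_i\,du+\sqrt{2\lambda_i}\,dW_i,$$

where the $W_i$ are independent Brownian motions. Let $p_U(s)$ be the probability that $X$ stays in $U$ throughout $[0,s]$.

We use the following standard fact (Fukushima et al., 2011, Section 4.4). The semigroup $P_s^U$ of this process killed on leaving $U$ is self-adjoint on $L^2(U,\gamma)$, and its Dirichlet form is the closure of $\mathcal E$ on $C_c^\infty(U)$. Since $p_U(s)=\langle1,P_s^U1\rangle$, every nonzero $f$ in the form domain with $0\le f\le1$ satisfies

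$$\|f\|_2^2\,e^{-s\mathcal E(f)/\|f\|_2^2}\le\langle f,P_s^Uf\rangle\le p_U(s)\le e^{-s\Lambda(U)}. \tag{6}$$

The first inequality is Jensen's inequality for the spectral measure of $f$. The second uses positivity, and the third is the spectral bound.

Take $f_t=\psi(N_t/w_t)$. It is bounded, Lipschitz, and zero outside $K_t$, so truncation and mollification place it in the form domain of $K_t$. Its derivatives vanish almost everywhere outside $\{w_t<N_t<2w_t\}$, and $|\partial_if_t|\le N_t(e_i)/w_t$. The first condition in (4) gives

$$\int(\partial_if_t)^2d\gamma\le\frac{N_t(e_i)^2}{w_t^2}\,\gamma\{N_t\le w_t\}\le\frac{N_t(e_i)^2}{w_t^2}\,\|f_t\|_2^2.$$

The second condition then gives $\sum_t\mathcal E(f_t)/\|f_t\|_2^2\le1$.

The Gaussian correlation inequality states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for closed, convex, origin-symmetric sets under a finite-dimensional centered Gaussian law (Royen, 2014). Fix $0<r<2$ and a finite time grid. For each $t$, the event that $N_t(X(u))\le rw_t$ at all grid times is such a set. Apply the inequality repeatedly, refine the grid using continuity of paths, and then let $r\uparrow2$. This yields

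$$p_K(s)\ge\prod_tp_{K_t}(s).$$

By (6), $e^{-s\Lambda(K)}\ge e^{-s}\prod_t\|f_t\|_2^2$. The product is positive and does not depend on $s$. Let $s\to\infty$. □

### A.3 One density for all coordinates

For any positive $\lambda$ as above, Lemma 2 gives $f\in C_c^\infty(K)$ with $\int f^2d\gamma=1$ and $\mathcal E(f)\le1.05$. Put $u=f\sqrt\gamma$ and $\rho=u^2$. Gaussian integration by parts gives

$$\int(\partial_iu)^2dx=\int\Big(\partial_if-\frac{x_if}2\Big)^2d\gamma=\int(\partial_if)^2d\gamma+\frac12-\frac14\int x_i^2f^2d\gamma.$$

Define $\phi_i(\rho)=\delta(\rho,e_i/4)$. With norms taken in Lebesgue measure,

$$\phi_i(\rho)\le\tfrac18\|\partial_i\rho\|_1\le\tfrac14\|\partial_iu\|_2.$$

Concavity of the square root now gives

$$\sum_i\lambda_i\phi_i(\rho)\le\tfrac14\sqrt{1.55}<0.32. \tag{7}$$

Let $\mathcal C$ be the convex set of probability densities that vanish outside a bounded subset of $K$. Each $\phi_i$ is convex, so

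$$Y=\{y\in\mathbb R^n:\text{some }\rho\in\mathcal C\text{ has }\phi_i(\rho)\le y_i\text{ for all }i\}$$

is convex. Suppose $Y$ misses $(-\infty,1/3)^n$. Separation gives a probability vector $\lambda'$ with $\sum_i\lambda_i'\phi_i\ge1/3$ on $\mathcal C$. The positive vector $\lambda_i=0.99\lambda_i'+0.01/n$ then has $\sum_i\lambda_i\phi_i\ge0.33$ on $\mathcal C$, contradicting (7).

Hence one $\rho\in\mathcal C$ has $\phi_i(\rho)\le1/3$ for every $i$. Averaging it with its reflection preserves these properties and makes its mean zero. Lemma 1 with $v_i=e_i/24$ gives $\zeta/24\in K$. This proves Theorem 3. □

## B PROOF OF THE COLORING THEOREM

### B.1 A partition lemma for seminorms

Write $\mathbf 1_S$ for the indicator vector of $S$, and $g_S=\sum_{i\in S}g_ie_i$.

**Lemma 3** (Partition). *For $t\in[n]\cup\Pi$, let $N_t$ be a seminorm on $\mathbb R^n$. Let $\alpha_{ti}\ge N_t(e_i)$ satisfy $\alpha_{tt}=0$ for $t\in[n]$, and*

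$$\mathbb EN_t(g_S)\le\Big(\sum_{i\in S}\alpha_{ti}^2\Big)^{1/2}\qquad\text{for all }t\text{ and }S.$$

*Suppose that $N_t(\mathbf 1_{[n]})\le\mu$ for all $t$, that all row and column sums of $(\alpha_{ti}^2)$ are at most $\sigma^2$, and that $\sum_{t\in\Pi}\alpha_{ti}^2\le1$ for all $i$. Then $[n]$ has a partition into $O(1+\mu+\sigma^2)$ classes $S$, each satisfying*

$$N_t(\mathbf 1_S)\le23000\qquad\text{for all }t\in S\cup\Pi.$$

*Proof.* **Setting aside heavy pairs.** Call $\{t,i\}\subseteq[n]$ *heavy* if $\alpha_{ti}^2+\alpha_{it}^2>1$. Put

$$q_{ti}=\min\{1,\alpha_{ti}^2+\alpha_{it}^2\}\quad(t\in[n]),\qquad q_{ti}=\alpha_{ti}^2\quad(t\in\Pi).$$

Let $\widetilde N_t(x)$ be $N_t$ evaluated after zeroing the coordinates that form heavy pairs with $t$. For protected tasks, set $\widetilde N_t=N_t$. Then

$$\widetilde N_t(e_i)^2\le q_{ti},\qquad \mathbb E\widetilde N_t(g_S)\le\Big(\sum_{i\in S}q_{ti}\Big)^{1/2},\qquad \widetilde N_t(\mathbf 1_{[n]})\le\mu+2\sigma^2.$$

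The last bound uses $\alpha_{ti}\le\alpha_{ti}^2+\alpha_{it}^2$ on heavy pairs. For a nonempty class $S$, define

$$\Delta(S)=\max\Big\{1,\max_{t\in S\cup\Pi}\sum_{i\in S}q_{ti}\Big\},\qquad M(S)=\max_{t\in S\cup\Pi}\widetilde N_t(\mathbf 1_S).$$

Since $q$ is symmetric on $[n]$,

$$\sum_{t\in S\cup\Pi}q_{ti}\le\Delta(S)+1\le2\Delta(S)\qquad(i\in S). \tag{8}$$

Empty classes are discarded whenever they arise.

**Halving.** On $\mathbb R^S$, consider the seminorms $\widetilde N_t$ and $x\mapsto|\sum_iq_{ti}x_i|$, for $t\in S\cup\Pi$. Because $q_{ti}^2\le q_{ti}$ and (8) holds, they satisfy the hypotheses of (5) with $s=\sqrt{\Delta(S)}$. The resulting signs split $S$ into classes with indicators $\mathbf 1_{S_\pm}=(\mathbf 1_S\pm\zeta)/2$, and

$$\Delta(S_\pm)\le\tfrac12\Delta(S)+48\sqrt{\Delta(S)},\qquad M(S_\pm)\le\tfrac12M(S)+48\sqrt{\Delta(S)}.$$

The first inequality implies $\sqrt{\Delta(S_\pm)}\le\sqrt{\Delta(S)/2}+34$. Start from $[n]$ and split every class in each round. Let $\Delta_j$ and $M_j$ be the maxima after $j$ rounds. Summing geometric series gives

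$$\sqrt{\Delta_j}\le2^{-j/2}\sqrt{\Delta_0}+117,\qquad M_j\le2^{-j}M_0+48\big(5\cdot2^{-j/2}\sqrt{\Delta_0}+234\big).$$

Both $\Delta_0$ and $M_0$ are at most $B=1+\mu+2\sigma^2$. Stop at the first $j$ with $2^j\ge B$. There are at most $2B$ classes, each with $\Delta\le\Delta_*:=118^2$ and $M\le12000$.

**Separating heavy pairs.** Heavy pairs have $q_{ti}=1$. Within each class they therefore form a graph of degree at most $\Delta_*$. Greedy edge coloring divides its edges into at most $2\Delta_*$ matchings. We perform one further round of splits for each matching.

In a current class $S$, associate the vector $e_i-e_{i'}$ with each edge $\{i,i'\}$ of the matching that lies in $S$. Associate $e_i$ with each remaining element. Call these vectors $u_j$, and consider the seminorms $y\mapsto\widetilde N_t(\sum_jy_ju_j)$ for $t\in S\cup\Pi$.

Their Gaussian means are at most $2\sqrt{\Delta_*}$, by the triangle inequality. Their squared values at any basis vector sum to at most $8\Delta_*$, by (8). Thus (5) applies with $s=236$. It gives a split that separates every matched pair and satisfies $M(S_\pm)\le M(S)/2+11328$. The bound $M\le23000$ is preserved, and $\Delta$ cannot increase on passing to a subset.

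At the end there are at most $2^{2\Delta_*+1}B$ classes. None contains a heavy pair, so $N_t(\mathbf 1_S)=\widetilde N_t(\mathbf 1_S)$ for all $t\in S\cup\Pi$. □

### B.2 Proof of Theorem 1

Rescale the table so that $\varepsilon=23000$. For large enough $C$, the condition on protected tasks gives $\sum_{t\in\Pi}\|a_{ti}\|^2\le1/4$.

For $\chi$, apply Lemma 3 with $N_t(x)=\|\sum_ix_ia_{ti}\|$ and $\alpha_{ti}=\|a_{ti}\|$. The Gaussian condition follows from $\mathbb EN_t(g_S)^2=\sum_{i\in S}\|a_{ti}\|^2$. Each class is feasible by (1).

For $\chi_{\rm down}$, use the seminorms

$$N_t^+(x)=\sup_{\|u\|\le1}\Big|\sum_ix_i\,|\langle u,a_{ti}\rangle|\Big|.$$

For every $S'\subseteq S$, we have $\|\sum_{i\in S'}a_{ti}\|\le N_t^+(\mathbf 1_S)$. Hence a class with $N_t^+(\mathbf 1_S)\le\varepsilon$ for all $t\in S\cup\Pi$ belongs to $\mathcal D$.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller mean-square increments has the smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Taking absolute values contracts increments. Therefore

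$$\mathbb EN_t^+(g_S)\le2\,\mathbb E\sup_{\|u\|\le1}\sum_{i\in S}g_i|\langle u,a_{ti}\rangle|\le2\,\mathbb E\Big\|\sum_{i\in S}g_ia_{ti}\Big\|\le2\Big(\sum_{i\in S}\|a_{ti}\|^2\Big)^{1/2}.$$

The first step uses the symmetry of $g$ and the fact that $u=0$ is allowed. Also, $N_t^+(\mathbf 1_{[n]})\le\sum_i\|a_{ti}\|\le\sigma\sqrt n$. Lemma 3 with $\alpha_{ti}=2\|a_{ti}\|$ gives

$$\chi_{\rm down}=O\big(1+\sigma\sqrt n/\varepsilon+\sigma^2/\varepsilon^2\big).$$

If $\sigma/\varepsilon\le\sqrt n$, the second term dominates the third. Otherwise, the partition into singletons has $n\le\sigma\sqrt n/\varepsilon$ classes. □

## C PROOF AND SHARPNESS OF THE SQUARE-ROOT LAW

### C.1 Proof of Theorem 2

If $\eta=0$, every coalition is feasible. Assume $\eta>0$, and put $N_t(x)=\|\sum_ix_ia_{ti}\|$. Taking $x=e_i$ in the definition of $\eta$ bounds every squared column sum by $\eta^2$. Hence the set

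$$R=\Big\{t:\sum_i\|a_{ti}\|^2\le4\eta^2\Big\}$$

has at least $3n/4$ elements. The subbank $R$ has $\sigma\le2\eta$. Theorem 1 divides it into $O(1+n/\sqrt k)$ members of $\mathcal D$, and the largest proves the second bound in (3).

For the first bound, apply Brouwer's theorem to the continuous map

$$[0,1]^R\to[0,1]^R,\qquad x\mapsto\big(\psi(N_t(x)/(2\eta))\big)_{t\in R}.$$

At a fixed point, $x_t>0$ implies $N_t(x)<4\eta$, and $x_t<1$ implies $N_t(x)>2\eta$. Since $\sum_tN_t(x)^2\le\eta^2n$, the latter occurs for at most $n/4$ indices. Thus at least $n/2$ coordinates equal one.

Perturb the fractional coordinates to dyadic rationals in $(0,1)$, keeping $N_t(x)\le5\eta$ for every $t$ in the support. Process the binary digits from the finest level down to $j=1$. At level $j$, move each coordinate that is an odd multiple of $2^{-j}$ by $\pm2^{-j}$. Choose the signs by (5), applied to the rows in $R$ with $s=2\eta$. The vector stays in $[0,1]^R$, its zeros and ones do not move, and each $N_t$ with $t\in R$ changes by at most $192\eta\,2^{-j}$.

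The result is a set $S_0\subseteq R$ with $|S_0|\ge n/2$ and $N_t(\mathbf 1_{S_0})\le200\eta$ for all $t\in S_0$. This subbank has $\mu\le200\eta$ and $\sigma\le2\eta$. Theorem 1 divides it into $O(1+\eta^2/\varepsilon^2)=O(1+n/k)$ feasible coalitions. Take the largest. □

### C.2 Tables that attain the bounds

In these examples, a member task passes exactly when its interference sum has norm at most $\varepsilon$.

**Aligned interference.** Let $a_{ti}=\mu/(n-1)\in\mathbb R$ for $i\ne t$. Then $\sigma\to0$ as $n\to\infty$. Feasible coalitions have at most $1+\varepsilon(n-1)/\mu$ members, so $\chi\ge(1-o(1))\mu/\varepsilon$.

**Orthogonal interference.** Let $a_{ti}=\sigma e_i/\sqrt{n-1}$ for $i\ne t$. Then $\mu=\eta=\sigma$. Feasible coalitions have at most $1+\varepsilon^2(n-1)/\sigma^2\le1+k$ members, so $\chi\ge(1-o(1))\sigma^2/\varepsilon^2$.

## D PROOF OF THE TRAINED-BANK THEOREM

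### D.1 The trained interference table

Gradient flow for task $i$ keeps $B_i=\beta y$ and changes $A_i$ only along $x_i^\top$. With $\xi=A_ix_i$, its equations are

$$\dot\beta=2(1-\xi\beta)\xi,\qquad \dot\xi=2(1-\xi\beta)\beta.$$

Almost surely, the initial value $\xi_0$ is nonzero. The solution is $\xi=\xi_0\cosh u$ and $\beta=\xi_0\sinh u$, where $u(0)=0$ and $\dot u=2(1-\xi_0^2\sinh u\cosh u)$. The variable $u$ increases to the zero of the right side. The limit satisfies $\xi\beta=1$ and $\beta^{-2}-\beta^2=\xi_0^2$.

With probability at least $1-2ne^{-d/2}$, all $n$ initial values satisfy $\xi_0^2\le1$. Then every $\beta_i^2\in[1/2,1]$. Condition on these initial values for the rest of the proof. All estimates below are uniform in them.

The trained updates satisfy $D_tx_t=y$ and

$$D_ix_t=d^{-1/2}Z_{ti}\,y\qquad(t\ne i).$$

By orthonormality of the inputs, the $Z_{ti}\sim N(0,\beta_i^2)$ are independent. Set $Z_{tt}=0$ and $\theta=\varepsilon\sqrt d$. Then $S$ is feasible exactly when

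$$\Big|\sum_{i\in S}Z_{ti}\Big|\le\theta\qquad\text{for all }t\in S. \tag{9}$$

In particular, $a_{ti}=Z_{ti}/\sqrt d$ is an interference table with tolerance $\varepsilon$.

### D.2 The downward-closed optimum and part (a)

Let $S\in\mathcal D$ have size $m$, and let $t\in S$. Apply (9) to $t$ together with its positive partners, and then to $t$ together with its negative partners. This gives $\sum_{i\in S}|Z_{ti}|\le2\theta$. Summing over $t$ gives $\sum_{t,i\in S}|Z_{ti}|\le2\theta m$.

There is an absolute $c_1>0$ with $\mathbb Ee^{-|Z_{ti}|}\le e^{-c_1}$ for $t\ne i$. By Markov's inequality and a union bound, the probability that $\mathcal D$ contains a set of size $m$ is at most

$$\exp\big(m\log n+2\theta m-c_1m(m-1)\big).$$

Since $\mathcal D$ is downward closed, it suffices to rule out one size. With probability tending to one,

$$\mathrm{OPT}_{\rm down}=O(\theta+\log n). \tag{10}$$

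Now let $d=n$ and fix $\varepsilon$. The table has independent centered Gaussian entries of variance at most $1/n$. With probability tending to one, its operator norm $\eta$ is $O(1)$ (Vershynin, 2018, Theorem 4.4.5). Chi-square and Gaussian tail bounds also give $\sigma^2\le2$ and $\mu\le2\sqrt{\log n}$.

Theorem 2 gives $\mathrm{OPT}=\Omega(n)$ and $\mathrm{OPT}_{\rm down}=\Omega(\sqrt n)$. Theorem 1 gives $\chi=O(\sqrt{\log n})$ and $\chi_{\rm down}=O(\sqrt n)$. Equation (10) and $\chi_{\rm down}\ge n/\mathrm{OPT}_{\rm down}$ complete part (a).

### D.3 Part (b)

Fix $\theta$. Equation (10) gives $\mathrm{OPT}_{\rm down}=O(\log n)$. Distinct pairs involve disjoint entries of $Z$, and their failure probabilities lie in a compact subinterval of $(0,1)$. The law of large numbers gives the claim about the fraction of infeasible pairs.

**Upper bound.** For $|S|=m\ge2$, the $m$ sums in (9) are independent, each with variance at least $(m-1)/2$. The expected number of feasible $m$-sets is therefore at most

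$$\Big(\frac{en}{m}\cdot\frac{2\theta}{\sqrt{\pi(m-1)}}\Big)^m.$$

For a large enough constant $K$, this is at most $2^{-m}$ whenever $m\ge Kn^{2/3}$. Summing over these sizes gives $\mathrm{OPT}=O(n^{2/3})$.

**Lower bound.** Fix a pair $P$. Put $m=\lfloor\kappa n^{2/3}\rfloor$, where $\kappa\in(0,1)$ will depend on $\theta$. Let $\mathcal S$ be the family of $(m+2)$-sets containing $P$, and define

$$Y=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\frac{\mathbf 1\{S\in\mathcal F\}}{\Pr(S\in\mathcal F)}.$$

Then $\mathbb EY=1$. Draw $S$ and $S'$ independently and uniformly from $\mathcal S$, and put $J=|S\cap S'|-2$. For $t\in S\cap S'$, let $U_t$ and $V_t$ be the sums of row $t$ over $S$ and $S'$. The rows are independent, so

$$\mathbb EY^2=\mathbb E_{S,S'}\prod_{t\in S\cap S'}R_t,\qquad R_t=\frac{\Pr(|U_t|\le\theta,\ |V_t|\le\theta)}{\Pr(|U_t|\le\theta)\Pr(|V_t|\le\theta)}.$$

We bound $R_t$ in two ways. First, $R_t\le1/\Pr(|V_t|\le\theta)\le C_\theta\sqrt m$ for a constant $C_\theta$.

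Second, the correlation $r_t$ of $U_t$ and $V_t$ lies between zero and $2(J+1)/(m+1)$. Given $U_t$, the variance of $V_t$ is multiplied by $1-r_t^2$. A symmetric interval has the greatest Gaussian probability when the mean is zero. Thus, for $r_t<1$,

$$\Pr(|V_t|\le\theta\mid U_t)\le\Pr\Big(|V_t|\le\frac{\theta}{\sqrt{1-r_t^2}}\Big)\le\frac{\Pr(|V_t|\le\theta)}{\sqrt{1-r_t^2}}.$$

It follows that $R_t\le e^{r_t^2}$ when $r_t\le1/2$.

For $n\ge4$ and $j\ge1$,

$$\Pr(J=j)\le\binom mj\Big(\frac m{n-2}\Big)^j\le\Big(\frac{2em^2}{jn}\Big)^j.$$

For large $n$, divide the overlaps into three ranges.

1. If $J\le n^{2/5}$, then $\prod_tR_t\le\exp(4(J+2)^3/m^2)=1+o(1)$.
2. If $n^{2/5}<J\le m/8$, then $r_t\le1/2$ and $\prod_tR_t\le e^{(J+2)/4}$. This range contributes at most $\sum_{j>n^{2/5}}(2en^{-1/15})^je^{(j+2)/4}=o(1)$.
3. The range $J>m/8$ contributes at most $C_\theta^2m\sum_{j>m/8}(16eC_\theta\kappa^{3/2})^j$. This is $o(1)$ once $16eC_\theta\kappa^{3/2}\le1/2$.

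Hence $\mathbb EY^2\le1+o(1)$, and $\Pr(Y>0)\ge1/\mathbb EY^2\to1$, uniformly in $P$. By Markov's inequality, with probability tending to one only $o(n^2)$ pairs fail to lie in a feasible coalition of size $m+2$. There are $\Theta(n^2)$ infeasible pairs, so all but a vanishing fraction of them lie in such a coalition. □
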